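\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{Attainable error exponents in nonparametric signal detection
with arbitrary sets of alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Keywords: signal detection, error exponents, minimax tests, large deviations.

\begin{abstract}
We study minimax detection of a signal in Gaussian white noise with exponentially small error probabilities. Neither the tests nor the sets of alternatives are restricted. We find all curves that can link the exponents of the two error probabilities. We find the exact worst-case factor by which the noise must be reduced to pass from one pair of exponents to another. We identify the type II exponent with a Kullback--Leibler divergence, and describe all the ways in which this divergence and the opposite one can jointly depend on the noise level.
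\end{abstract}

\section{Introduction}

Write the error probabilities of a test as $\alpha=\Phi(-x)$ and $\beta=\Phi(-y)$, where $\Phi$ is the standard normal distribution function. For a known signal $S$ in white noise of level $\eps$, the best tests satisfy $x+y=\|S\|/\eps$. Ermakov \cite{erm08,erm22} showed that a law of the same linear form holds in the moderate deviation zone for quadratic and kernel tests. For these tests he characterized, without smoothness assumptions, the alternatives whose type II error probabilities have a prescribed order of exponential decay.

This paper removes the restriction on the tests. We ask how the \emph{minimax} error probabilities of an \emph{arbitrary} set of alternatives can depend on each other and on the noise level. There are three main results, all exact on the logarithmic scale.

\begin{enumerate}
\item A function $y(x)\ge0$ is the limiting trade-off of some family of sets if and only if it is nonincreasing and $x^2-y^2(x)$ is convex.
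\item To pass from $(x,y)$ to $(x',y')$ it always suffices to divide the noise level by
\begin{equation}\label{gamma}
\Gamma(x,y;x',y')=\sup_{h\ge0}\frac{y'+\sqrt{x'^2+h^2}}{y+\sqrt{x^2+h^2}},
\end{equation}
and no smaller factor works for all sets.
\item At a fixed significance level, the type II exponent is the least divergence from the hypothesis to a mixture of alternatives. This divergence and the opposite one are lower envelopes of the functions $\eps^{-1}\int_\eps^\infty A(s)\,ds$ and $A(\eps)$, over one family of functions $A$ that are convex in $\eps^{-2}$. In the limit every such family occurs.
\end{enumerate}

Earlier results on small error probabilities in these models mostly concern particular classes of signals \cite{erm08,ing,ms}. Kim \cite{kim} derived lower bounds from the two directed mixture divergences and showed that they are sharp up to constants for Sobolev ellipsoids, among other classes. He raised the problem of understanding when the two directions scale differently. The third result answers this for the detection problem below. For composite i.i.d.\ hypotheses, the worst pair of distributions is known not to determine the exponents in general \cite{msw}.

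Several of our tools are borrowed. Ehrhard's inequality \cite{ehr} implies that a convex function of a Gaussian vector has a convex normal quantile function. This fact was used for deviation inequalities in \cite{kwa,pv,gmrs}, and our Theorem \ref{t1} is a short deduction from the same inequality. Averaging a test over added noise is the randomized smoothing of \cite{crk}. Nagda and Wein \cite{nw} use noisy copies of the data to turn weak tests into consistent ones. Our extremal sets are built from orthogonal signals \cite{bb}, combined in blocks like the levels of Derrida's generalized random energy model \cite{der}. The key to the third result is a comparison of two channels (Lemma \ref{l1}). Its proof uses the Ornstein--Uhlenbeck flow as in \cite{km}, and differentiates an entropy along a velocity field as in \cite{al}.

We observe the process
\begin{equation*}
dY(t)=S(t)\,dt+\eps\,dw(t),\qquad t\in[0,1],
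\end{equation*}
where $w$ is a Wiener process. The problem is to test
\begin{equation*}
\mathbb H_0:\ S=0\qquad\text{against}\qquad \mathbb H_1:\ S\in\Psi ,
\end{equation*}
where $\Psi$ is any nonempty subset of $\mathbb L_2(0,1)$.

Section \ref{s2} contains the definitions. Sections \ref{s3}, \ref{s4} and \ref{s5} state the three results in the order above. All proofs are collected in Section \ref{s6}.

We write $\varphi=\Phi'$ and $a_+=\max(a,0)$. The standard Gaussian measure in any dimension is $\gamma$, $\xi$ is a vector with this law, and $\zeta$ is a standard normal variable. The Kullback--Leibler divergence is $\KL$ and the mutual information is $I$. Functions $\phi$ with distinct indices are orthonormal.

\section{Error curves in moderate and large deviation zones}\label{s2}

A test $L$ takes values in $[0,1]$. Its error probabilities are $\alpha(L)=\E_0L$ and $\beta(L,S)=\E_S(1-L)$. For real $x$ define $\beta_\Psi$ and $y_\Psi$ by
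\begin{equation*}
\beta_\Psi(x,\eps)=\Phi(-y_\Psi(x,\eps))
=\inf_{L:\ \alpha(L)\le\Phi(-x)}\ \sup_{S\in\Psi}\beta(L,S).
\end{equation*}
Fix any $r_\eps\to\infty$. We call $b:(0,\infty)\to[0,\infty)$ the \emph{error curve} of a family $\Psi_\eps$ if
\begin{equation*}
b(x)=\lim_{\eps\to0}\ 2r_\eps^{-2}\,|\log\beta_{\Psi_\eps}(r_\eps x,\eps)|,\qquad x>0.
\end{equation*}
Thus the type I exponent $r_\eps^2x^2/2$ goes with the type II exponent $r_\eps^2b(x)/2$. The growth of $r_\eps$ is arbitrary, so all deviation zones are covered. The linear law of \cite{erm22} corresponds to $b(x)=(B-x)_+^2$.

A \emph{prior} $\pi$ is a finitely supported probability measure on $\Psi$, and $\Pb_\pi=\sum_S\pi(S)\Pb_S$. At noise level $\eps$ put
\begin{equation*}
K_\pi(\eps)=\KL(\Pb_\pi\|\Pb_0),\qquad D_\pi(\eps)=\KL(\Pb_0\|\Pb_\pi),
\end{equation*}
and let $K_\Psi=\inf_\pi K_\pi$ and $D_\Psi=\inf_\pi D_\pi$.

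\section{Necessary and sufficient conditions for error curves}\label{s3}

We begin with two nonasymptotic properties.

\begin{thm}\label{t1}
For every set $\Psi$:

(i) the function $x\mapsto \log\beta_\Psi(x,\eps)+x^2/2$ is convex on $\mathbb R$;

(ii) the quantity $\eps\,(x+y_\Psi(x,\eps))$ is nondecreasing in $x$ and nonincreasing in $\eps$.
\end{thm}

For a single signal the quantity in (ii) equals $\|S\|$. Regard $\eps^{-2}$ as the sample size. Then (ii) says that, when both error probabilities are lowered, the textbook rule ``sample size proportional to $(x+y)^2$'' is safe for every set of alternatives.

On the logarithmic scale there are no further constraints at a given noise level.

\begin{thm}\label{t2}
A function $b:(0,\infty)\to[0,\infty)$ is the error curve of some family $\Psi_\eps$ if and only if $b$ is nonincreasing and $x^2-b(x)$ is convex. The sets $\Psi_\eps$ can be taken finite.
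\end{thm}

The proof shows that error curves are exactly the lower envelopes of the functions
\begin{equation}\label{basic}
h^2+(c-x)_+^2,\qquad c,h\ge0 .
\end{equation}
By Theorem \ref{t1}(ii), the linear law is the lowest error curve with a given value $b(0+)$.

One admissible curve is $\min\{1,(2-x)_+^2\}$. Here the type I exponent can at first be raised at no cost. This curve is not convex in the type I exponent. Hence no formula of Hoeffding's type, that is, no supremum of affine functions of that exponent, is valid for all sets.

\section{Noise level required for new values of error probabilities}\label{s4}

In this section we also allow a composite hypothesis $S\in\Psi_0$. Let $\eps^*(x,y)$ be the supremum of the noise levels at which some test satisfies
\begin{equation*}
\sup_{S\in\Psi_0}\E_SL\le\Phi(-x),\qquad \sup_{S\in\Psi}\E_S(1-L)\le\Phi(-y).
\end{equation*}
The suprema below are over all nonempty sets for which the numerator is positive. The factor $\Gamma$ is defined in (\ref{gamma}).

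\begin{thm}\label{t3}
Let $x,y,x',y'>0$. For $\Psi_0=\{0\}$,
\begin{equation}\label{ex1}
\lim_{r\to\infty}\ \sup_{\Psi}\ \frac{\eps^*(rx,ry)}{\eps^*(rx',ry')}=\Gamma(x,y;x',y').
\end{equation}
For composite hypotheses,
\begin{equation}\label{ex2}
\lim_{r\to\infty}\ \sup_{\Psi_0,\Psi}\ \frac{\eps^*(rx,ry)}{\eps^*(rx',ry')}
=\max\{\Gamma(x,y;x',y'),\ \Gamma(y,x;y',x')\}.
\end{equation}
\end{thm}

For example, exchange the two error probabilities. Since
\[
x+\sqrt{y^2+h^2}\le x+y+h\le y+\sqrt2\sqrt{x^2+h^2},
\]
we have $\Gamma(x,y;y,x)\le\sqrt2$. This value is approached for $h=x$ and $y/x\to0$. So the exchange asymptotically costs at most a factor 2 in sample size, and 2 is optimal. For a simple hypothesis and $\beta\le\alpha$ it costs nothing.

\section{Kullback--Leibler divergences and decay of type II error probabilities}\label{s5}

\subsection{Analytical form of the type II exponent}

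Let $\Psi^{(m)}$ be the union of $m$ copies of $\Psi$, placed in $m$ mutually orthogonal copies of $\mathbb L_2(0,1)$. Define $x_m$ by $\Phi(x_m)^m=1/2$, so that $x_1=0$.

\begin{thm}\label{t4}
For all $\Psi$, $\eps>0$ and $m\ge1$,
\begin{equation*}
\Bigl|\,y_\Psi(x_m,\eps)_+-\sqrt{2D_{\Psi^{(m)}}(\eps)}\,\Bigr|\le4 .
\end{equation*}
Moreover, $|y_\Psi(x,\eps)-\sqrt{2D_\Psi(\eps)}|\le|x|+4$ for every real $x$.
\end{thm}

Suppose that $D_{\Psi_\eps}(\eps)\to\infty$, and that the levels satisfy $\alpha_\eps\le1/2$ and $|\log\alpha_\eps|=o(D_{\Psi_\eps}(\eps))$. Then the minimax type II error probability is
\[
\exp\{-(1+o(1))D_{\Psi_\eps}(\eps)\}.
\]
This is the counterpart, for optimal tests and with the exact constant, of the criterion of large deviation consistency in \cite{erm22}.

\subsection{Structure of the two divergences as functions of the noise level}

Call $A:(0,\infty)\to[0,\infty]$ a \emph{profile} if $A(\eps)$ is a convex function of $\eps^{-2}$ and $A(\eps)\to0$ as $\eps\to\infty$. Then $\eps^2A(\eps)$ is nonincreasing. Put
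\begin{equation*}
\bar A(\eps)=\frac1\eps\int_\eps^\infty A(s)\,ds .
\end{equation*}
The basic example, with $\rho,h\ge0$, is
\begin{equation}\label{elem}
A(\eps)=\tfrac12(\rho^2\eps^{-2}-h^2)_+,\qquad \bar A(\eps)=\tfrac12(\rho\,\eps^{-1}-h)_+^2 .
\end{equation}

\begin{thm}\label{t5}
For every set $\Psi$ there is a family $\mathcal A$ of profiles such that
\begin{equation}\label{rep}
K_\Psi(\eps)=\inf_{A\in\mathcal A}A(\eps),\qquad
D_\Psi(\eps)=\inf_{A\in\mathcal A}\bar A(\eps)\qquad\text{for all }\eps>0 .
\end{equation}
Conversely, let $\mathcal A$ be any nonempty family of profiles. Then there are finite sets $\Psi_r$ such that, as $r\to\infty$, the functions $r^{-2}K_{\Psi_r}$ and $r^{-2}D_{\Psi_r}$ converge to the right-hand sides of (\ref{rep}) at all their continuity points.
\end{thm}

The representation (\ref{rep}) is exact, so comparing the two divergences reduces to a question about convex functions of one variable. For instance, every set $\Psi$ satisfies
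\begin{equation}\label{chain}
\frac1\eps\int_\eps^\infty K_\Psi(s)\,ds\ \le\ D_\Psi(\eps)\ \le\ K_\Psi(\eps)\ \le\ D_\Psi(\eps/\sqrt2).
\end{equation}
The first inequality is immediate, and the second follows from $\bar A\le A$. The third follows from $A(\eps)\le\bar A(\eps/\sqrt2)$. By taking a supporting line, it is enough to check this for (\ref{elem}), where it reduces to $(\rho/\eps-\sqrt2h)^2\ge0$. The converse part, applied to (\ref{elem}), shows that all three inequalities are sharp.

The first inequality in (\ref{chain}) has a direct meaning for tests. Tests that are merely consistent, at small significance levels and in stronger noise, force an explicit type II exponent.

\begin{thm}\label{t6}
Let $\Psi_\eps$ have error curve $b$, and let $z:(1,\infty)\to[0,\infty)$ be nonincreasing. Suppose that $\beta_{\Psi_\eps}(r_\eps z(s),s\eps)\to0$ for every $s>1$ with $z(s)>0$. Then
\begin{equation*}
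b(x)\ge\int_1^\infty\bigl(z^2(s)-x^2\bigr)_+\,ds,\qquad x>0 .
\end{equation*}
\end{thm}

For one signal of norm $Br_\eps\eps$ we may take $z(s)=B'/s$ with any $B'<B$. The bound then recovers the exact curve $(B-x)_+^2$.

Theorem \ref{t2} describes the whole curve at one noise level, and Theorem \ref{t5} describes the two divergences at all noise levels. We do not describe the whole curves at all noise levels jointly.

\section{Proof of Theorems}\label{s6}

We use three classical results.
\begin{itemize}
\item Ehrhard's inequality \cite{ehr}. For convex sets $U,V$ of positive measure and $0<\lambda<1$,
\[
\Phi^{-1}\gamma(\lambda U+(1-\lambda)V)\ge\lambda\Phi^{-1}\gamma(U)+(1-\lambda)\Phi^{-1}\gamma(V).
\]
\item Gaussian isoperimetry \cite{bor}. If $u$ is 1-Lipschitz and $\Pb(u(\xi)\ge a)\ge\Phi(-z)$, then $\Pb(u(\xi)\ge a-t)\ge\Phi(t-z)$ for all $t\ge0$.
\item Pr\'ekopa's theorem \cite{pre}. A convolution of log-concave functions is log-concave.
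\end{itemize}

All $\Pb_S$ are absolutely continuous with respect to $\Pb_0$. The tests form a convex weak$^*$ compact subset of $\mathbb L_\infty(\Pb_0)$, on which error probabilities are affine and continuous. Hence prescribed error bounds can be met on given sets if and only if they can be met on all their finite subsets. Also, minimax tests exist, and the minimax theorem gives
\begin{equation}\label{mm}
\beta_\Psi(x,\eps)=\sup_\pi\beta_\pi(x).
\end{equation}
Here $\beta_\pi(x)$ is the least type II error probability against $\Pb_\pi$ at level $\Phi(-x)$.

For finitely many signals we project onto their span and divide by $\eps$. The observation becomes the finite-dimensional vector $S/\eps+\xi$, with likelihood ratios
\begin{equation*}
\ell_S(z)=\exp\Bigl\{\frac{\langle S,z\rangle}{\eps}-\frac{\|S\|^2}{2\eps^2}\Bigr\},
\qquad \ell_\pi=\sum_S\pi(S)\ell_S .
\end{equation*}

\subsection{Proof of Theorem \ref{t1}}

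Let $\pi$ not be concentrated at $0$. Then $g=\log\ell_\pi$ is convex, analytic and nonconstant, so $g(\xi)$ has no atoms. The map $t\mapsto\Phi^{-1}\gamma\{g\le t\}$ is an increasing bijection of $(\inf g,\infty)$ onto $\mathbb R$, and it is concave by Ehrhard's inequality. Its inverse $G$ is convex and increasing, and $g(\xi)$ has the law of $G(\zeta)$. If $\pi$ is concentrated at $0$, put $G=0$. By the Neyman--Pearson lemma,
\begin{equation}\label{np}
\beta_\pi(x)=\int_{-\infty}^xe^{G(w)}\varphi(w)\,dw
=\varphi(x)\int_0^\infty e^{G(x-u)+xu-u^2/2}\,du .
\end{equation}
The last integrand is log-convex in $x$. Integrals and suprema preserve log-convexity, so (\ref{mm}) gives (i).

Next fix $x$ and define $c$ by $\beta_\pi(x)=\Phi(x-c)$. The function $\Delta(w)=\beta_\pi(w)-\Phi(w-c)$ vanishes at $-\infty$, $x$ and $+\infty$. Its derivative has the sign of the convex function $H(w)=G(w)-cw+c^2/2$. Suppose that $\Delta(w)>0$ for some $w>x$. Then there are points $w_1<x<w_2<w<w_3$ with $H(w_1)\le0$, $H(w_2)>0$ and $H(w_3)<0$. This contradicts convexity. Hence $x-\Phi^{-1}(\beta_\pi(x))$ is nondecreasing, and so is its infimum $x+y_\Psi(x,\eps)$.

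For monotonicity in $\eps$ we may assume that $\Psi$ is finite. We may also assume $0\notin\Psi$, since otherwise $x+y_\Psi=0$. The supremum in (\ref{mm}) is then attained at some $\pi$, and a minimax test is most powerful against $\Pb_\pi$. Up to a null set, its acceptance region is therefore a convex set $U=\{\ell_\pi\le t\}$ with $\gamma(U)=\Phi(x)$.

For $S\in\Psi$, the function $f(u)=\Phi^{-1}\gamma(U-uS)$ is concave by Ehrhard's inequality, and $f(0)=x$. So for $\eps'<\eps$,
\[
\eps'\bigl(x-f(1/\eps')\bigr)\ge\eps\bigl(x-f(1/\eps)\bigr)\ge\eps\bigl(x+y_\Psi(x,\eps)\bigr).
\]
At noise level $\eps'$, the acceptance region $U$ has level $\Phi(-x)$ and type II error probability $\Phi(f(1/\eps'))$. This proves (ii). \qed

\subsection{Proof of Theorem \ref{t2}}

Necessity follows by passing to the limit in Theorem \ref{t1}(i), since $\beta_\Psi$ is nondecreasing in $x$.

For sufficiency we need an estimate for orthogonal signals. For $0<v\le\rho$ put
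\[
V=\frac1d\sum_{j=1}^de^{\rho\xi_j-\rho^2/2}\,\mathbf 1_{\{\xi_j\le v\}} .
\]
Using $\Phi(-u)\le u^{-1}e^{-u^2/2}$ for $u>0$, we get
\begin{equation}\label{var}
\E V=\Phi(v-\rho),\qquad
\Var V\le\frac{e^{\rho^2}}d\,\Phi(v-2\rho)\le\frac{1}{d\rho}\,e^{v^2/2-(\rho-v)^2}.
\end{equation}

\emph{Step 1: the functions (\ref{basic}) are error curves.} Fix $\eps$ and write $r=r_\eps$. Put $v=\sqrt{2\log d}$, $\rho=v+rh$, $p=\Phi(-rh)$ and
\[
\Psi=\{\eps(rc\,\phi_0+\rho\,\phi_j):\ 1\le j\le d\}.
\]
We claim that for every real $t$,
\begin{equation}\label{crit}
\lim_{d\to\infty}\beta_\Psi(t,\eps)=p\,\Phi(t-rc).
\end{equation}
For the uniform prior, $\ell_\pi(\xi)\ge e^{rc\xi_0-r^2c^2/2}\,V$, and the two factors are independent. So every test of level $\Phi(-t)$ satisfies
\[
\E_0[(1-L)\ell_\pi]\ge p\,\Phi(t-rc)-\E|V-p| .
\]
By (\ref{var}), $\E V=p$ and $\Var V\le1/\rho\to0$.

Conversely, take $t'>t$. Reject when coordinate $0$ exceeds $t'$ or some other coordinate exceeds $v$. The level is at most $\Phi(-t')+1/v$, which is below $\Phi(-t)$ for large $d$. The type II error probability is at most $p\,\Phi(t'-rc)$. This proves (\ref{crit}).

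By monotonicity, the convergence in (\ref{crit}) is uniform on compact sets. Choose $d=d(\eps)$ so that the ratio of $\beta_\Psi(t,\eps)$ to its limit lies in $[1/2,2]$ for $0\le t\le r^2$. The resulting family has error curve (\ref{basic}).

\emph{Step 2: finite minima.} Let $\Psi$ be the union of $\Psi_1,\dots,\Psi_k$, and let $\Phi(-t')=\Phi(-t)/k$. Bonferroni's inequality gives
\[
\max_j\beta_{\Psi_j}(t,\eps)\le\beta_\Psi(t,\eps)\le\max_j\beta_{\Psi_j}(t',\eps).
\]
Since $t'/t\to1$ as $t\to\infty$, every finite minimum of functions (\ref{basic}) is an error curve.

\emph{Step 3: the general case.} Let $b$ satisfy the conditions and let $x_0>0$. By concavity of $b(x)-x^2$, there are real $a,c$ such that
\[
b(x)\le a+(c-x)^2\quad\text{for all }x>0,\qquad\text{with equality at }x_0 .
\]
Since $b(x)\ge b(x_0)$ for $x<x_0$, we have $c\ge x_0$. Hence $0\le b(x)\le b(c)\le a$ for $x\ge c$. Thus (\ref{basic}) with $h^2=a$ majorizes $b$ and agrees with it at $x_0$.

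Enumerate the positive rationals. By Step 2, for each $k$ there is a family whose error curve agrees with $b$ at the first $k$ of them. Letting $k=k(\eps)$ grow slowly enough, we get a family with the required limit at every rational point. Monotonicity and the continuity of $b$ extend this to all $x>0$. \qed

\subsection{Proof of Theorem \ref{t3}}

\emph{Upper bounds.} Let $\sigma>\Gamma(x,y;x',y')$. Letting $h\to\infty$ and taking $h=0$ in (\ref{gamma}) gives
\begin{equation}\label{h0}
\sigma>1,\qquad x'+y'<\sigma(x+y).
\end{equation}
Suppose that a test $L$ attains $(rx,ry)$ at noise level $\eps$. We show that $(rx',ry')$ is attainable at noise level $\eps/\sigma$ for $r\ge r_0$, with $r_0$ independent of the sets. We may assume that the sets are finite.

First let $x'<\sigma x$. Put $c=\sqrt{\sigma^2-1}$ and
\[
u(z)=c\,\Phi^{-1}\bigl(\E L((z+c\,\xi)/\sigma)\bigr).
\]
This function is finite, since $L$ is not almost everywhere $0$ or almost everywhere $1$. It is 1-Lipschitz, by the Neyman--Pearson lemma for two shifts of $c\,\xi$. If $Z=\sigma S/\eps+\xi$ is the new observation, then
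\begin{equation}\label{unb}
\E\,\Phi(u(Z)/c)=\E L(S/\eps+\xi).
\end{equation}

For real $k,t$ consider the planar wedge
\[
W(k,t)=\{(w_1,w_2):\ w_1\ge k,\ \ cw_1+w_2\ge ck+t\}.
\]
Let $f$ be 1-Lipschitz with $\Pb(f(Z)\ge-ck)\ge\Phi(-t)$. By isoperimetry, $f(Z)$ is stochastically larger than $-ck-(t-\zeta)_+$. Therefore
\begin{equation}\label{wedge}
\E\,\Phi(f(Z)/c)\ge\E\,\Phi\bigl(-k-(t-\zeta)_+/c\bigr)=\gamma(W(k,t)).
\end{equation}

We claim that there is $k>0$ such that
\begin{equation}\label{kk}
W(k,x')\text{ contains a point of norm less than }x,\qquad y'<\sigma y+ck .
\end{equation}
We take $k$ slightly below a number $k_0$, chosen according to two cases.
\begin{itemize}
\item If $x'\le x/\sigma$, let $k_0=\sqrt{x^2-x'^2}$. The point $(k,x')$ is as required. Since $k_0\ge cx'$, there is $h\ge0$ with $\sqrt{x'^2+h^2}=k_0/c$, and then $\sqrt{x^2+h^2}=\sigma k_0/c$. For this $h$, the inequality $\sigma>\Gamma$ gives $y'<\sigma y+ck_0$.
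\item If $x/\sigma<x'<\sigma x$, let $k_0=(\sigma x-x')/c$. Then $k_0\le cx'$, so the point $\sigma^{-2}(ck+x')\,(c,1)$ lies in $W(k,x')$. Its norm is $(ck+x')/\sigma<x$. By (\ref{h0}), $y'<\sigma y+ck_0$.
\end{itemize}
By (\ref{kk}), the point $\sigma^{-2}(y'-ck)_+\,(c,1)$ of $W(-k,y')$ has norm less than $y$. Each wedge is the closure of its interior. So for $r\ge r_0$,
\begin{equation}\label{ld}
\gamma(W(rk,rx'))>\Phi(-rx),\qquad \gamma(W(-rk,ry'))>\Phi(-ry).
\end{equation}

Now reject when $u(Z)>-crk$. Suppose the rejection probability exceeded $\Phi(-rx')$ for some $S\in\Psi_0$. Then (\ref{unb}), (\ref{wedge}) with $f=u$, and (\ref{ld}) would give $\E_SL>\Phi(-rx)$. Likewise, suppose the acceptance probability exceeded $\Phi(-ry')$ for some $S\in\Psi$. Taking $f=-u$ would give $\E_S(1-L)>\Phi(-ry)$. Both conclusions are false, so the new test attains $(rx',ry')$.

It remains to treat $x'\ge\sigma x$. If $\Psi_0=\{0\}$, Theorem \ref{t1}(ii) and (\ref{h0}) give
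\[
rx'+y_\Psi(rx',\eps/\sigma)\ge\sigma r(x+y)>r(x'+y'),
\]
as required. For (\ref{ex2}) we take $\sigma$ above both values of $\Gamma$. By (\ref{h0}) we have $y'<\sigma y$, so the preceding construction applies with the two hypotheses interchanged.

\emph{Lower bounds.} Fix $h\ge0$. Let $\Psi_0=\{0\}$ and $\Psi=\{\phi_1,\dots,\phi_d\}$ with $d=\lceil e^{r^2h^2/2}\rceil$. Put $w=\sqrt{x^2+h^2}$ and $\eps=1/(r\rho)$.

If $\rho>y+w$, take $v\in(w,\rho-y)$ and reject when some coordinate exceeds $rv$. This test attains $(rx,ry)$ for large $r$.

If $w<\rho<y+w$, take $v\in(0,w)$ with $\rho-v<y$. Apply (\ref{var}) with $(rv,r\rho)$ in place of $(v,\rho)$, and put $p=\Phi(-r(\rho-v))$. For every test of level $\alpha=\Phi(-rx)$, the average type II error probability is at least
\[
\E_0[(1-L)V]\ge(1-\alpha)p-\sqrt{\alpha\,\Var V}.
\]
For large $r$ the last term is at most
\[
\exp\{r^2(v^2-w^2)/4-r^2(\rho-v)^2/2\}=o(p).
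\]
Since $\Phi(-ry)=o(p)$, the pair $(rx,ry)$ is not attainable, at this or any higher noise level.

Thus $r\eps^*(rx,ry)\to(y+\sqrt{x^2+h^2})^{-1}$, and similarly for $(x',y')$. Taking the supremum over $h$ proves (\ref{ex1}). Interchanging $\Psi_0$ and $\Psi$ completes the proof of (\ref{ex2}). \qed

\subsection{Proof of Theorem \ref{t4}}

Write $y=y_\Psi(x_m,\eps)$, $D=D_{\Psi^{(m)}}(\eps)$ and $t=e^{-D}$.

Let $\pi$ be a prior on $\Psi$. The uniform mixture of its $m$ copies has likelihood ratio $\bar\ell=m^{-1}\sum_i\ell_i$, where under $\Pb_0$ the $\ell_i$ are independent copies of $\ell_\pi$. As in the proof of Theorem \ref{t1}, $\log\bar\ell$ has the law of $G(\zeta)$ with $G$ convex and nondecreasing. By Jensen's inequality, $G(0)\le\E G(\zeta)\le-D$. Hence
\begin{equation}\label{med}
\Pb_0(\bar\ell\le t)\ge1/2 .
\end{equation}
In particular $\Pb_0(\ell_\pi\le mt)^m\ge1/2$. So the test that rejects when $\ell_\pi>mt$ has level at most $\Phi(-x_m)$. Its type II error probability against $\Pb_\pi$ is $\mu=\E_0[\ell_\pi\mathbf 1_{\{\ell_\pi\le mt\}}]$.

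The variable $m^{-1}\sum_i\ell_i\mathbf 1_{\{\ell_i\le mt\}}$ has mean $\mu$ and variance at most $t\mu$. By (\ref{med}) it has a median at most $t$. A mean and a median differ by at most one standard deviation, so $\mu\le t+\sqrt{t\mu}$, whence $\mu\le3t$. By (\ref{mm}),
\[
\varphi(y_++1)\le\Phi(-y)\le3e^{-D}.
\]
This gives $\sqrt{2D}\le y_++4$.

For the opposite bound we may assume $y\ge0$. Apply the minimax test independently to the $m$ copies, and reject if one of these tests rejects. The level is at most $1/2$, so $y_{\Psi^{(m)}}(0,\eps)\ge y$. Let $G$ now correspond to any prior on $\Psi^{(m)}$. By (\ref{np}) and Theorem \ref{t1}(ii),
\[
e^{G(w)}\varphi(u)\le\Phi(u-y),\qquad u=w_++1 .
\]
Since $\log\Phi(u-y)\le-(y-u)_+^2/2\le-y^2/2+yu$, we obtain
\[
G(w)\le-y^2/2+yu+u^2/2+1 .
\]
For $w=\zeta$ we have $\E u<1.4$ and $\E u^2<2.3$. Hence $2D\ge y^2-2.8y-4.3$, which gives $y\le\sqrt{2D}+4$.

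The second assertion follows from the case $m=1$. Indeed $y_\Psi(0,\eps)\ge0$, and $y_\Psi$ is 1-Lipschitz in $x$, because it is nonincreasing while $x+y_\Psi$ is nondecreasing. \qed

\subsection{Proof of Theorem \ref{t5}}

The first lemma says that a log-concave reweighting of the output of a Gaussian channel cannot increase the information it carries.

\begin{lem}\label{l1}
Let a random vector $\theta$ take finitely many values in $\mathbb R^k$. Let $g$ be a smooth convex function with bounded first and second derivatives. Given $\theta$, let $Z$ have density proportional to $\exp\{-\|z-\theta\|^2/2-g(z)\}$. Then $I(\theta;Z)\le I(\theta;\theta+\xi)$, where $\xi$ is independent of $\theta$.
\end{lem}

\begin{proof}
Take $\xi$ independent of $(\theta,Z)$. For $t>0$ put $a=e^{-t}$ and
\[
Z_t=aZ+(1-a)\theta+\sqrt{1-a^2}\,\xi,\qquad
g_t(u)=-\log\E\, e^{-g(u+\sqrt{1-a^2}\,\xi)} .
\]
The function $g_t$ is convex by Pr\'ekopa's theorem. The function $\|u\|^2/(2(1-a^2))-g_t(u)$ is the logarithm of a Laplace transform, so it is convex too. Thus the eigenvalues of $\nabla^2g_t$ lie in $[0,(1-a^2)^{-1}]$.

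Given $\theta$, the law of $Z_t$ evolves by the Ornstein--Uhlenbeck semigroup centred at $\theta$. This semigroup is symmetric with respect to the law of $\theta+\xi$. So the conditional density of $Z_t$ is
\[
p_\theta(z)=C_\theta\exp\{-\|z-\theta\|^2/2-g_t(az+(1-a)\theta)\}.
\]
Put $v_\theta(z)=a\nabla g_t(az+(1-a)\theta)$. Then $\nabla\log p_\theta=\theta-z-v_\theta$, and the Fokker--Planck equation reads
\[
\partial_tp_\theta=\mathrm{div}\bigl(\nabla p_\theta+(z-\theta)p_\theta\bigr)=-\mathrm{div}(p_\theta v_\theta).
\]
Let $\bar p$ be the unconditional density of $Z_t$. Then $\nabla\log\bar p$ is the conditional mean of $\nabla\log p_\theta$ given $Z_t$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $Z_t$. Integrating by parts, and evaluating all functions at $Z_t$, we get
\begin{align*}
\frac d{dt}I(\theta;Z_t)
&=\E\langle v_\theta,\ \nabla\log p_\theta-\nabla\log\bar p\rangle\\
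&=\tfrac12\,\E\langle v_\theta-v_{\theta'},\ (\theta-\theta')-(v_\theta-v_{\theta'})\rangle .
\end{align*}
These operations are valid because, locally uniformly in $t$, the densities have Gaussian tails, $v_\theta$ and its derivative are bounded, and $\log(p_\theta/\bar p)$ grows at most linearly.

Now $v_\theta-v_{\theta'}=M(\theta-\theta')$, where $M$ is $a(1-a)$ times an average of Hessians of $g_t$. The matrix $M$ is symmetric, with eigenvalues in $[0,a/(1+a)]\subset[0,1]$. Hence $M-M^2$ is positive semidefinite, and the derivative is nonnegative.

As $t\to0$ and $t\to\infty$, the conditional laws of $Z_t$ converge in total variation to those of $Z$ and $\theta+\xi$. Since $\theta$ takes finitely many values, the mutual informations converge as well.
\end{proof}

For a prior $\pi$ and a noise level $s$ define
\begin{equation}\label{B}
B_\pi(s)=\inf\Bigl\{I(S;\xi)-\frac{\E\langle S,\xi\rangle}{s}+\frac{\E\|S\|^2}{2s^2}\Bigr\},
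\end{equation}
where the infimum is over all couplings of $S\sim\pi$ and $\xi\sim\gamma$. The expression in braces is the mean divergence of the law of $\xi$ given $S$ from the standard Gaussian law shifted by $S/s$.

\begin{lem}\label{l2}
(a) $K_\pi$ is a finite continuous profile, and $0\le B_\pi\le K_\pi$.

(b) $D_\Psi=\inf_\pi B_\pi$.

(c) $B_\pi$ is locally Lipschitz, and $(sB_\pi(s))'\le-K_\pi(s)$ for almost all $s$.

(d) $s^2B_\pi(s)$ is nonincreasing.
\end{lem}

\begin{proof}
(a) Let $X_t=tS+W_t$, where $W$ is a Brownian motion independent of $S$. Put $m_t=\E[S\mid X_u,\,u\le t]$ and $T=s^{-2}$. By the innovation theorem and Girsanov's formula \cite{ls}, the process $X_t-\int_0^tm_u\,du$ is a Brownian motion, and
\[
K_\pi(s)=\frac12\int_0^T\E\|m_t\|^2\,dt .
\]
Since $m_t$ is a bounded martingale, this is a finite convex function of $T$ that vanishes at $0$.

Couple $S$ with the standard Gaussian vector
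\[
\xi=S/s+s\Bigl(W_T-\int_0^Tm_t\,dt\Bigr).
\]
Given $S$, the drift $m_t$ is adapted to $W$. The divergence of a Brownian motion with adapted drift from the Wiener measure is at most half the expected integral of the squared drift \cite{leh}. Hence $B_\pi\le K_\pi$.

(b) We use a standard identity of rate-distortion theory. Let $q$ be a prior with the same support as $\pi$, and put $q_z(S)=q(S)\ell_S(z)/\ell_q(z)$. For every coupling, the expression in braces in (\ref{B}) equals
\begin{equation}\label{gibbs}
D_q(s)-\KL(\pi\|q)+\E\,\KL\bigl(\mathrm{Law}(S\mid\xi)\,\|\,q_\xi\bigr).
\end{equation}
Taking $q=\pi$ gives $B_\pi\ge D_\pi$. Conversely, given $q$, draw $\xi$ from $\gamma$ and then $S$ from $q_\xi$. If $\pi$ is the law of $S$, then (\ref{gibbs}) gives $B_\pi(s)\le D_q(s)$.

(c) Fix $\pi$ and $s$. For vectors $\lambda$ indexed by the support of $\pi$, consider
\[
\E\log\sum_Se^{\lambda_S}\ell_S(\xi)-\sum_S\pi(S)\lambda_S .
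\]
This function is unchanged when a constant is added to all $\lambda_S$. It is at least $\max_S\lambda_S-\sum_S\pi(S)\lambda_S-C$ for some constant $C$. It therefore attains its minimum. Let $q(S)$ be proportional to $e^{\lambda_S}$ at a minimizer. The stationarity equations say that $S$, drawn from $q_\xi$, has law $\pi$. By (\ref{gibbs}), this coupling is optimal in (\ref{B}). Denote its mutual information by $J(s)$.

Under this coupling, the density of $\xi$ given $S$ is proportional to
\[
\exp\{-\|z-S/s\|^2/2-\log\ell_q(z)\}.
\]
By Lemma \ref{l1}, $J(s)$ is at most the mutual information between $S$ and the observation at noise level $s$. That is,
\begin{equation}\label{J}
J(s)\le\frac{\E\|S\|^2}{2s^2}-K_\pi(s).
\end{equation}
On the other hand,
\[
sB_\pi(s)-\frac{\E\|S\|^2}{2s}=\inf\{sI(S;\xi)-\E\langle S,\xi\rangle\}
\]
is a finite concave function of $s$, with supergradient $J(s)$. Together with (\ref{J}), this proves (c).

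(d) By (a) and (c), $(s^2B_\pi)'=s(sB_\pi)'+sB_\pi\le s(B_\pi-K_\pi)\le0$ almost everywhere.
\end{proof}

\emph{Proof of (\ref{rep}).} Let $\mathcal A$ consist of all profiles with $A\ge K_\Psi$ and $\bar A\ge D_\Psi$ everywhere. Fix $\eps$ and $\pi$. By Lemma \ref{l2}(b), it suffices to find a member of $\mathcal A$ with $A(\eps)=K_\pi(\eps)$ and a member with $\bar A(\eps)=B_\pi(\eps)$. For $c\ge0$ define the profile
\[
A_c(s)=\max\{K_\pi(s),\,cs^{-2}\}\quad\text{for }s\ge\eps,\qquad A_c(s)=\infty\quad\text{for }s<\eps .
\]
Clearly $A_c\ge K_\Psi$, and $\bar A_c(s)=\infty$ for $s<\eps$. So $A_c\in\mathcal A$ whenever $\bar A_c\ge B_\pi$ on $[\eps,\infty)$.

Let $c_1=\eps^2K_\pi(\eps)$. Since $s^2K_\pi(s)$ is nonincreasing, for $s\ge\eps$ we have
\[
\bar A_{c_1}(s)=A_{c_1}(s)=c_1s^{-2}\ge K_\pi(s)\ge B_\pi(s).
\]
Thus $A_{c_1}$ is the first member.

Lemma \ref{l2}(c) gives $\bar A_0(\eps)\le B_\pi(\eps)$. By continuity there is $c\in[0,c_1]$ with $\bar A_c(\eps)=B_\pi(\eps)$. Choose $s_1\in[\eps,\infty]$ such that $A_c=K_\pi$ on $[\eps,s_1)$ and $A_c(s)=cs^{-2}$ for $s\ge s_1$. Up to $s_1$, the function $s(\bar A_c-B_\pi)$ starts from zero and has derivative $-K_\pi-(sB_\pi)'\ge0$. Hence it is nonnegative there. If $s_1<\infty$ and $s\ge s_1$, Lemma \ref{l2}(d) gives
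\[
s^2\bar A_c(s)=c=s_1^2\bar A_c(s_1)\ge s_1^2B_\pi(s_1)\ge s^2B_\pi(s).
\]
So $A_c$ is the second member.

\emph{Proof of the converse.} Call a profile \emph{elementary} if it is a finite sum
\[
A(s)=\tfrac12\sum_i(\rho_i^2s^{-2}-h_i^2)_+ .
\]
Associate with it the set
\[
\Bigl\{r\sum_i\rho_i\phi_{i,j_i}:\ 1\le j_i\le d_i\Bigr\},\qquad d_i=\lceil e^{r^2h_i^2/2}\rceil .
\]
Divergence from a product measure is superadditive over the blocks $i$, and the observations in block $i$ carry information at most $\log d_i$ about $j_i$. So every prior on this set satisfies
\begin{equation}\label{low}
K_\pi(s)\ge\sum_i\Bigl(\frac{r^2\rho_i^2}{2s^2}-\log d_i\Bigr)_+\ge r^2A(s)-C,
\end{equation}
with $C$ independent of $r$, $s$ and $\pi$.

For the uniform prior, both divergences are sums over the blocks. Consider one block and put $\mu=r\rho/s$. Jensen's inequality, applied to the coordinates that carry no signal, gives
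\[
K_\pi(s)\le\E\log\bigl(1+d^{-1}e^{\mu\zeta+\mu^2/2}\bigr)\le(\mu^2/2-\log d)_++\mu+1 .
\]
Keeping only the largest term of $\ell_\pi$ gives
\[
D_\pi(s)\le\mu^2/2+\log d-\mu\,\E\max_{j\le d}\xi_j=\tfrac12r^2(\rho/s-h)^2+o(r^2).
\]
If $\rho/s\le h$, we use $D_\pi\le B_\pi\le K_\pi=o(r^2)$ instead. Summing over the blocks and using (\ref{elem}), we find that the uniform prior satisfies
\begin{equation}\label{up}
K_\pi(s)\le r^2A(s)+o(r^2),\qquad D_\pi(s)\le r^2\bar A(s)+o(r^2).
\end{equation}

Let $\mathcal A=\{A_1,\dots,A_n\}$ consist of elementary profiles, and let $\Psi_r$ be the union of their sets. The required upper bounds follow from (\ref{up}). Write any prior on $\Psi_r$ as $\pi=\sum_lw_l\pi_l$, with $\pi_l$ on the $l$-th set. Since $\ell_\pi\ge w_l\ell_{\pi_l}$, inequality (\ref{low}) gives
\[
K_\pi(s)\ge\sum_lw_lK_{\pi_l}(s)-\log n\ge r^2\sum_lw_lA_l(s)-C' .
\]
This is the lower bound for $K_{\Psi_r}$. By Lemma \ref{l2}(b) and (c), for every $N>\eps$,
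\[
\eps D_{\Psi_r}(\eps)\ge\inf_\pi\int_\eps^NK_\pi(s)\,ds
\ge r^2\min_l\int_\eps^NA_l(s)\,ds-C'N .
\]
Dividing by $r^2$ and letting $r\to\infty$, then $N\to\infty$, gives the lower bound for $D_{\Psi_r}$.

It remains to pass to general families. For nonincreasing functions with values in $[0,\infty]$, convergence at continuity points is equivalent to convergence in the distance $\int_0^\infty|e^{-f(s)}-e^{-g(s)}|e^{-s}\,ds$. By a diagonal argument, the pairs of functions that occur as limits form a closed set.

Every profile is, except possibly at one point, an increasing limit of elementary profiles. To see this, take maxima of zero and finitely many minorants that are affine in $s^{-2}$. The functions $\bar A$ then converge by monotone convergence. This settles finite families $\mathcal A$. In general, some countable subfamily gives both infima in (\ref{rep}) at all rational $\eps$, and hence at all continuity points. Exhausting it by finite families completes the proof. \qed

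\subsection{Proof of Theorem \ref{t6}}

Write $r=r_\eps$ and $m=\lceil1/\Phi(-rx)\rceil$. Since $1-2^{-1/m}\le1/m$, we have $x_m\ge rx$.

Fix $s$ with $z(s)>x$. At noise level $s\eps$, apply the assumed test to each of the $m$ copies of $\Psi_\eps$. This gives a test for $\Psi_\eps^{(m)}$ whose power tends to one uniformly and whose level is at most
\[
\alpha'=m\,\Phi(-rz(s))=\exp\{-r^2(z^2(s)-x^2)/2+o(r^2)\}.
\]
By the data processing inequality,
\[
K_{\Psi_\eps^{(m)}}(s\eps)\ge(1-o(1))|\log\alpha'|-\log2 .
\]
The first inequality in (\ref{chain}) and Fatou's lemma now give
\[
\liminf_{\eps\to0}\ 2r^{-2}D_{\Psi_\eps^{(m)}}(\eps)\ge\int_1^\infty(z^2(s)-x^2)_+\,ds .
\]
Finally, $2|\log\beta_{\Psi_\eps}(rx,\eps)|\ge y_{\Psi_\eps}(x_m,\eps)_+^2$, and Theorem \ref{t4} completes the proof. \qed

\end{document}
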